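# One List for All Potentials: Optimal Oblivious Inference in Associative Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

The α-pass algorithm for MAP inference in a clique builds its candidate labelings from the vertex scores alone, and uses the clique potential only to choose among them. We call such an algorithm *oblivious*, and ask how well one list of candidates can serve all potentials that reward skew in the label histogram. On this family α-pass has ratio $\frac12$.

We give a deterministic polynomial-time algorithm whose single list attains, up to any fixed $\varepsilon$, the ratio $\frac{e}{e+1}\approx0.731$ for all Schur-convex potentials, about $0.768$ for all convex SUM potentials, and $1-\frac1{2e}\approx0.816$ for all symmetric norms. Each constant is optimal unless P = NP, even for algorithms that are given the potential. If computation is unrestricted, lists of ratio $1-\varepsilon$ exist, and their optimal size on $n$ vertices is $n^{\Theta(1/\sqrt\varepsilon)}$.

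**Keywords:** graphical models, clique potentials, majorization, approximation algorithms

## 1. Introduction

Collective models encourage related variables to agree by coupling them with a potential on their label counts. Passing messages out of such a clique requires *clique inference*, the maximization of vertex scores plus the potential. Gupta, Sarawagi and Diwan (2010) analyzed the α-pass algorithm for this task. For each label α and count $k$, it forms the labeling of largest vertex score in which exactly $k$ vertices take α, and it returns the best of these candidates. They proved that it is exact for MAX potentials and has ratio $\frac{13}{15}$ for Potts, but has ratio at most $\frac12$ for entropy.

The candidates are the same in all three cases, because they do not depend on the potential. Is there a better list of this kind? And how much do we lose by fixing the list before seeing the potential?

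### 1.1 Contributions

We show that, for three broad families of potentials, nothing is lost in the worst case. Our algorithm, called *shape-pass*, attains the three ratios in the abstract with one list, and we prove matching NP-hardness results. For each family we determine the whole trade-off between the fraction of the vertex score and the fraction of the clique score that can be guaranteed. We also attain the SUM ratio, with no $\varepsilon$ loss, when each label has its own convex function and these functions are given.

Two unconditional results complete the picture. If we assume only that merging labels never lowers the potential, then α-pass is already optimal. For Schur-convex potentials, near-exact lists exist, and we determine their size up to a constant factor in the exponent.

Our thresholds concern whole families. A particular member, such as Potts, can admit a better ratio.

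### 1.2 Outline

Sections 2 and 3 define the problem and the families. Section 4 presents the algorithms, and Section 5 treats hardness and list size. Section 6 discusses earlier work, and Section 7 concludes.

## 2. Oblivious Clique Inference

A clique has $n\ge2$ vertices, $m$ labels and rational vertex scores $\psi_{iy}\ge0$. A labeling $\mathbf y$ has label counts $n_1,\dots,n_m$ and objective

$$F(\mathbf y)=\psi(\mathbf y)+C(\mathbf y),\qquad \psi(\mathbf y)=\sum_i\psi_{iy_i},$$

where the potential $C\ge0$ depends only on the counts. The vertices with a given label form a *class*.

**Definition 1** *A list of labelings has ratio $\rho$ for a family of potentials if, for every $C$ in the family, it contains a labeling with $F\ge\rho\max_{\mathbf y}F(\mathbf y)$. An algorithm is oblivious if it computes its list from $\psi$ alone.*

The *shape* $h(\mathbf y)$ is the sequence of counts in non-increasing order, padded with zeros. For a shape $h$, put

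$$T_h(j)=\sum_{l>j}h_l,\qquad M_h(t)=\sum_j\min(h_j,t).$$

We say that $h$ *majorizes* $g$, written $h\succeq g$, if $T_h(j)\le T_g(j)$ for all $j\ge1$. We use two standard facts (Marshall et al., 2011).

- We have $h\succeq g$ iff $M_h(t)\le M_g(t)$ for all $t\ge0$.
- (Ky Fan dominance.) Let $v,v'$ be non-negative and non-increasing, and let every prefix sum of $v$ be at least that of $v'$. Then $\|v\|\ge\|v'\|$ for every *symmetric* norm, that is, every norm invariant under permutations and sign changes.

## 3. Families of Associative Potentials

Table 1 lists four families. In each, $C$ depends only on the shape. SCHUR consists of all potentials that reward skew in the sense of majorization. It contains CSUM and NORM, and is contained in MERGE. Potts and entropy belong to CSUM, and makespan belongs to NORM.

| Name | Condition | $A(b)$ | Optimal ratio |
|---|---|---|---|
| MERGE | merging two classes never lowers $C$ | | $1/2$ |
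| SCHUR | $h\succeq g$ implies $C(h)\ge C(g)$ | $1-b/e$ | $e/(e+1)$ |
| CSUM | $\sum_yf(n_y)$, with $f$ convex, non-decreasing and $f(0)=0$ | $2-b-e^{-b}$ | $0.768\ldots$ |
| NORM | a symmetric norm of the counts | $\min(1,\,2-1/e-b)$ | $1-1/(2e)$ |

Table 1: The four families. $A(b)$ is the fraction of the vertex score attainable together with a fraction $b\in[0,1]$ of the clique score. The last three ratios solve $A(\rho)=\rho$.

We first determine the performance of α-pass.

**Theorem 2** *The ratio of α-pass is exactly $\frac12$ on each family. For any fixed $\delta>0$, no deterministic algorithm that accesses $C$ through polynomially many evaluations has ratio $\frac12+\delta$ on MERGE.*

**Proof** The candidates of α-pass include a maximizer of $\psi$ and a unanimous labeling, which maximizes $C$. This gives ratio $\frac12$.

For tightness, split $n=s^2$ vertices into $s$ equal groups. Each group has a label scoring $1$ on it, each vertex has a private label scoring $1+1/n$, and all other scores are zero. Let $C$ be either $\sum_y(n_y-1)^+$ or the sum of the $s$ largest counts. In the candidate for $(\alpha,k)$, the other $n-k$ vertices take their private labels, so $\psi\le n-k+s+1$ and $C\le k+s$. Labeling by groups gives $F\ge2n-s$.

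For the last claim, fix a large $k$ and let $k^2$ divide $n$. For $y=1,\dots,n$, let label $y$ score $1$ on the vertices $y\le i<y+2n/k$ and $0$ elsewhere. There are at least $(n/k^2)^{k-1}$ integer vectors $c\in[1,2n/k]^k$ with sum $n$. Call a shape *short* if it has fewer than $\delta k$ non-zero parts. Let $C_0$ equal $n$ on short shapes and $0$ elsewhere. Define $C_c$ in the same way, except that it also equals $n$ on shapes obtainable from $c$ by merging parts. These potentials lie in MERGE.

Under $C_c$ the optimum is $2n$, attained by labeling consecutive intervals of lengths $c_1,\dots,c_k$. Under $C_0$ every labeling has $F<(1+2\delta)n$. Run the algorithm on $C_0$. To succeed on $C_c$, it must in this run query or output a shape on which $C_c\ne C_0$. Such a shape has $p\ge\delta k$ parts. It arises from at most $k^kn^{k-p}$ vectors $c$, since the merging pattern determines one entry in each part from the others. So $\Omega_k(n^{\delta k-1})$ evaluations are needed, and $k$ is arbitrary. ■

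## 4. Algorithms for Clique Inference

**Theorem 3** *For every $\varepsilon\in(0,1)$, a deterministic oblivious algorithm computes a list $\mathcal L$ of $m\,n^{O(1/\varepsilon)}$ labelings, in time $n^{O(1/\varepsilon)}$ times a polynomial in the input size, with the following property. For every $C$ in SCHUR, CSUM or NORM, every $b\in[0,1]$ and every labeling $\mathbf y^*$,*

$$\max_{\mathbf y\in\mathcal L}F(\mathbf y)\ \ge\ (A(b)-\varepsilon)\,\psi(\mathbf y^*)+b\,C(\mathbf y^*),$$

*where $A$ is the function of that family in Table 1.*

Whereas α-pass guesses a dominant label and its count, shape-pass guesses a dominant label and an approximate shape. It then rounds one linear program in several ways.

### 4.1 A Small Set of Shapes

Fix an integer $q\ge2$. The function $\varphi(x)=x-\lfloor x/q\rfloor$ is non-decreasing on the non-negative integers. To *thin* a sequence of weighted items is to delete the lightest residue class of positions modulo $q$. This loses at most a fraction $1/q$ of the weight, and at most $\varphi(x)$ of the first $x$ items survive.

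Define a grid $D$ by $x_0=n$ and $x_{l+1}=\lfloor(1-1/q)x_l\rfloor=\varphi(x_l-1)$, stopping at $0$. Then $|D|\le q\ln n+2$. For an integer $0\le x\le n$, let $\underline x$ and $\overline x$ denote $x$ rounded down and up to $D$. Monotonicity of $\varphi$ gives

$$\underline x\ \ge\ \varphi(x)\ \ge\ (1-1/q)x.\tag{1}$$

For each non-increasing map $v:D\setminus\{0\}\to D$ with $\sum_{j=1}^nv(\overline j)\le n$, define a shape $g$ by $g_j=v(\overline j)$ for $2\le j\le n$ and $g_1=n-\sum_{j\ge2}g_j$. Let $\mathcal H$ be the set of these shapes. Counting monotone maps gives $|\mathcal H|\le4^{|D|}\le16n^{2q}$.

A *packing* of shape $g$ partitions the vertices into bins of sizes $g_1,g_2,\dots$ and gives each bin a label, with repetition allowed. Its score is the vertex score of the resulting labeling.

**Claim 4.1** *For every $\mathbf y^*$, some $g\in\mathcal H$ with $g\succeq h(\mathbf y^*)$ has a packing of score at least $(1-2/q)\psi(\mathbf y^*)$.*

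**Proof** Let $h=h(\mathbf y^*)$ and take $v(x)=\underline{h_x}$. Then $g_j\le h_j$ for $j\ge2$, so $g\succeq h$.

Order the classes of $\mathbf y^*$ by decreasing size, weight them by their vertex scores, and thin them. A surviving class $j$ moves to a position $j'\le\varphi(j)\le\underline j$. Thus $\overline{j'}\le j$, and

$$g_{j'}\ge v(\overline{j'})\ge\underline{h_j}\ge(1-1/q)h_j.$$

Give bin $j'$ the label of this class and its $\min(h_j,g_{j'})$ best vertices. Complete the packing arbitrarily. Its score is at least $(1-1/q)^2\psi(\mathbf y^*)$. ■

### 4.2 A Linear Program and Its Rounding

Fix $g\in\mathcal H$ with $r$ non-zero parts, and a label α. Let $V$ be the value of

$$\begin{aligned}\max\ &\sum_{i,j,y}\psi_{iy}z_{ijy}\\ \text{s.t. }&x_{1\alpha}=1,\qquad \sum_yx_{jy}=1,\qquad 0\le z_{ijy}\le x_{jy},\\ &\sum_iz_{ijy}=g_jx_{jy},\qquad \sum_{j,y}z_{ijy}=1,\end{aligned}\tag{2}$$

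where $j$ ranges over $1,\dots,r$. Every packing whose first bin has label α is feasible.

In the rounding, several bins may ask for the same vertex. We resolve this with the fair contention guarantee of Feige and Vondrák (2010), which we prove in a form that is easy to derandomize.

**Claim 4.2** *Suppose bins make offers independently with probabilities $p_j>0$. Put $P=\sum_jp_j$ and $Q=1-\prod_j(1-p_j)$. A rule that sees only which offers are made can accept at most one of them, so that each offer, given that it is made, is accepted with probability $Q/P$.*

**Proof** Let $P_j,Q_j$ be these quantities for the first $j$ bins, with $Q_0=0$. Scan the bins while holding at most one offer. Take an offer from bin $j$ if none is held. Otherwise switch to it with probability $\gamma_j$, where

$$1-Q_{j-1}+\gamma_jQ_{j-1}=Q_j/P_j.$$

Since $Q_j=\sum_{l\le j}p_l(1-Q_{l-1})$ lies between $P_j(1-Q_{j-1})$ and $P_j$, we have $\gamma_j\in[0,1]$.

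After step $j$, bin $j$ is held with probability $p_jQ_j/P_j$. The probabilities of earlier bins are multiplied by a common factor, and the total is $Q_j$. By induction, each $l\le j$ is held with probability $p_lQ_j/P_j$. ■

The rounding takes an optimal solution of (2) and rational parameters satisfying

$$0<\tau\le1,\qquad0\le\kappa\le1-e^{-\tau},\qquad\kappa\le\beta\le1.$$

Write $u_i=\sum_{j\ge2,\,y}z_{ijy}=1-z_{i1\alpha}$.

1. **Sample the bins.** Independently for each $j\ge2$, choose a label $\alpha_j=y$ with probability $x_{jy}$. Lay half-open intervals of lengths $z_{ijy}/x_{jy}$, one per vertex, end to end on $[0,g_j)$. Let $S_j$ contain the vertices whose intervals meet a uniformly shifted copy of $\mathbb Z$. Then $|S_j|=g_j$, and only $O(n)$ sets are possible for each label. Independently set $O_j=1$ with probability $\tau$, and $O_j=0$ otherwise. If $O_j=1$, bin $j$ makes an offer to every vertex of $S_j$.

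2. **Resolve the offers.** Each vertex with $u_i>0$ applies Claim 4.2. Here $P=\tau u_i$, and $Q\ge1-e^{-\tau u_i}\ge\kappa u_i$ by concavity. The vertex joins the accepted bin with probability $\kappa u_i/Q$. Overall, it joins bin $j$ with label $y$ with probability exactly $\kappa z_{ijy}$.

3. **Place the remaining vertices.** Split the remaining event, of probability $1-\kappa u_i$, by an independent coin. With overall probability $1-u_i+(\beta-\kappa)u_i$, vertex $i$ joins bin 1 and takes label α. With overall probability $(1-\beta)u_i$, it joins no bin and takes its highest-scoring label.

Let $N_j$ be the number of vertices that join bin $j$, with $N_j=0$ for $j>r$. Set $O_1=1$. Every outcome satisfies $N_j\le g_jO_j$ for $2\le j\le r$.

**Claim 4.3** *The resulting labeling $\mathbf y$ satisfies*

$$\mathbb E\,\psi(\mathbf y)\ge(1+\kappa-\beta)V,\tag{3}$$

$$\mathbb E\,(N_1+\dots+N_k)\ge g_1+\beta(g_2+\dots+g_k)\quad\text{for all }k\ge1.\tag{4}$$

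**Proof** Let $W_i=\sum_{j\ge2,\,y}\psi_{iy}z_{ijy}\le u_i\max_y\psi_{iy}$. The expected score of vertex $i$ is at least $z_{i1\alpha}\psi_{i\alpha}+\kappa W_i+(1-\beta)W_i$. Summing gives (3), because $1+\kappa-\beta\le1$.

We also have $\mathbb EN_j=\kappa g_j$ for $j\ge2$, and $\mathbb EN_1=g_1+(\beta-\kappa)(n-g_1)$. These give (4). ■

We remove the randomness by the method of Koller and Megiddo (1994).

**Claim 4.4** *In deterministic polynomial time, we can find a distribution on at most $2r+1$ possible outcomes that preserves the mean of $Z=(\psi(\mathbf y),N_1,\dots,N_r,O_2,\dots,O_r)$.*

**Proof** The rounding uses polynomially many independent variables with explicit rational distributions: a triple $(\alpha_j,S_j,O_j)$ per bin, and the coins of the vertices. Given values for any prefix of these variables, the conditional mean of $Z$ is computable in polynomial time. It suffices to track, for each vertex, the distribution of the held bin and its label during the scan.

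Maintain a distribution on at most $2r+1$ prefixes whose conditional means average to $\mathbb EZ$. Extend each prefix by every possible value of the next variable. Preserving the mean and the total probability imposes $2r+1$ linear equations on the new weights. These have a non-negative solution, and a basic one has support at most $2r+1$. The coefficients are conditional means, so their bit lengths stay polynomial. Continue until all variables are fixed. ■

### 4.3 The Shape-pass Algorithm

> **Algorithm 1: Shape-pass**
>
> 1. Set $q=\lceil4/\varepsilon\rceil$. Put a maximizer $\mathbf y^0$ of $\psi$ in $\mathcal L$.
> 2. For each $\tau\in\{1/q,2/q,\dots,1\}$, fix a rational $\kappa(\tau)\ge0$ in $[1-e^{-\tau}-1/q,\ 1-e^{-\tau}]$.
> 3. For each $g\in\mathcal H$ and each label α, solve (2). For all $\tau,\beta\in\{1/q,\dots,1\}$ with $\beta\ge\kappa(\tau)$, add the labelings of Claim 4.4 to $\mathcal L$.

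**Proof of Theorem 3** The list has at most $1+|\mathcal H|mq^2(2n+1)$ members, and the time bound follows. Fix $\mathbf y^*$ with shape $h$. By Claim 4.1, some pair $(g,\alpha)$ has $g\succeq h$ and $V\ge(1-2/q)\psi(\mathbf y^*)$. All expectations below are over the distributions of Claim 4.4 for this pair.

*SCHUR.* Take $\tau=\beta=1$. Every vertex joins a bin, and $N_j\le g_j$ for $j\ge2$. Each outcome therefore has $T_{h(\mathbf y)}(k)\le\sum_{j>k}N_j\le T_g(k)$, so $C(\mathbf y)\ge C(\mathbf y^*)$. By (3), one outcome $\mathbf y$ has $\psi(\mathbf y)\ge(1-1/e-3/q)\psi(\mathbf y^*)$. The average $(1-b)F(\mathbf y^0)+bF(\mathbf y)$ then meets the claimed bound.

*NORM.* Take $\tau=1$, and let $\beta$ be $\max(b,1-1/e)$ rounded up to a multiple of $1/q$. The $k$ largest counts of $\mathbf y$ sum to at least $N_1+\dots+N_k$. By (4), the prefix sums of $\mathbb E\,h(\mathbf y)$ dominate those of $\beta h$. Convexity and Ky Fan dominance give

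$$\mathbb E\,C(\mathbf y)\ge\|\mathbb E\,h(\mathbf y)\|\ge\beta\,C(\mathbf y^*).$$

*CSUM.* Let $\tau=\beta$ be the least positive multiple of $1/q$ that is at least $b$. On $\{0,\dots,n\}$, the function $f$ is a non-negative combination of the functions $(t-\theta)^+$ with $\theta\ge0$. So we may bound each of these separately. If $g_1\le\theta$, its contribution to $C(\mathbf y^*)$ is zero. Otherwise, let $k$ be the number of parts of $g$ exceeding $\theta$. Since $(t-\theta)^+$ is superadditive and non-decreasing,

$$\sum_y(n_y-\theta)^+\ge\sum_j(N_j-\theta)^+\ge\sum_{j\le k}(N_j-\theta O_j).$$

By (4), and since $\mathbb EO_j=\beta$ for $j\ge2$, the mean of the right side is at least

$$\beta\sum_{j\le k}(g_j-\theta)=\beta\,(n-M_g(\theta))\ge\beta\,(n-M_h(\theta))=\beta\sum_j(h_j-\theta)^+.$$

Hence $\mathbb E\,C(\mathbf y)\ge\beta\,C(\mathbf y^*)$.

In the last two cases, $\beta\ge b$ and $A(b)-2/q\le1+\kappa-\beta\le1$. Thus (3) gives $\mathbb E\,\psi(\mathbf y)\ge(A(b)-4/q)\psi(\mathbf y^*)$. Some listed outcome has $F$ at least its mean. ■

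### 4.4 Label-dependent SUM Potentials

The SUM family of Gupta et al. (2010) allows a different function for each label. When these functions are convex and given, a greedy algorithm achieves the CSUM trade-off exactly.

**Theorem 4** *Let $C=\sum_yf_y(n_y)$, where the $f_y$ are tabulated, convex and non-decreasing, with $f_y(0)=0$. In deterministic polynomial time we can find $\hat{\mathbf y}$ such that, for all $\mathbf y^*$ and $b\in[0,1]$,*

$$F(\hat{\mathbf y})\ge(2-b-e^{-b})\,\psi(\mathbf y^*)+b\,C(\mathbf y^*).$$

**Proof** A *tangent* is a pair $\ell=(y,k)$ with $1\le k\le n$. It has label $y(\ell)=y$, slope $w_\ell=f_y(k)-f_y(k-1)$ and cost $c_\ell=kw_\ell-f_y(k)\ge0$. By convexity, $f_y(t)\ge w_\ell t-c_\ell$, with equality at $t=k$.

Try each tangent $\ell_0$ as an anchor. For a set $X$ of tangents, put

$$r_i=\max\Big\{\max_y\psi_{iy},\ \psi_{iy(\ell_0)}+w_{\ell_0}\Big\},\qquad G(X)=\sum_i\max\Big\{r_i,\ \max_{\ell\in X}(\psi_{iy(\ell)}+w_\ell)\Big\}.$$

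Give each vertex a label attaining its maximum. The $f_y$ are superadditive and non-decreasing, so this labeling has $F\ge G(X)-c(X)-c_{\ell_0}$.

Start with all tangents of cost zero. Add the others one at a time, always maximizing the increase in $G$ per unit cost. Return the best labeling over all anchors and all prefixes.

For the analysis, consider the tangents $(y,n_y(\mathbf y^*))$ of the non-empty classes of $\mathbf y^*$. Let $\ell_0$ be the steepest, let $X^*$ contain the others, and put $c^*=c(X^*)$. Let $\Gamma$ interpolate linearly the points $(c(X),G(X))$ of the greedy prefixes. Since $G$ is monotone and submodular, $c^*\Gamma'(t)\ge G(X^*)-\Gamma(t)$ on each piece. With $\kappa=1-e^{-b}$, integration gives

$$\Gamma(bc^*)\ge\kappa\,G(X^*)+(1-\kappa)\,G(\emptyset).\tag{5}$$

This also holds if $c^*=0$, because then $\Gamma(0)\ge G(X^*)$. As $\Gamma(t)-t$ is piecewise linear, some prefix has $G(X)-c(X)\ge\Gamma(bc^*)-bc^*$.

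A vertex in the anchor's class contributes at least $\psi_{iy_i^*}+w_{\ell_0}$ to the right side of (5). A vertex in the class of $\ell\in X^*$ has $r_i\ge\max(\psi_{iy^*_i},w_\ell)$. Since $\kappa\le b\le1$, it contributes at least

$$\kappa(\psi_{iy_i^*}+w_\ell)+(1-b)\psi_{iy_i^*}+(b-\kappa)w_\ell=(2-b-e^{-b})\psi_{iy_i^*}+bw_\ell.$$

Summing over vertices and subtracting $c_{\ell_0}+bc^*$ proves the bound. ■

## 5. Limits of Clique Inference

### 5.1 Hardness of Approximation

We use the following form of Feige's (1998) theorem (Ezra et al., 2024, Proposition 3.2). Fix $\delta\in(0,1/e)$. Given $k$ and a collection of sets of size $n/k$ in an $n$-element universe, it is NP-hard to distinguish between two cases.

- YES: some $k$ sets partition the universe.
- NO: for every $j\le3k$, any $j$ sets cover at most $(1-e^{-j/k}+\delta)n$ elements.

**Theorem 5** *Fix one of SCHUR, CSUM and NORM, and let $b\in[0,1]$ and $a>A(b)$. Unless P = NP, no polynomial-time algorithm guarantees $F(\hat{\mathbf y})\ge a\psi(\mathbf y^*)+bC(\mathbf y^*)$ for all $\mathbf y^*$, even if $C$ is given explicitly. In particular, the three ratios are optimal.*

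**Proof** We may assume that every element lies in some set. The elements are the vertices. Each set is a label scoring $1$ on its elements, and each vertex has a private label scoring $1$. All other scores are zero.

In the YES case, some $\mathbf y^*$ has $k$ equal classes and $\psi(\mathbf y^*)=n$. In the NO case, any $j\le3k$ labels give score $1$ to at most $(1-e^{-j/k}+\delta)n$ vertices, since a private label can be replaced by a set containing its vertex. Let $c\in[1/3,1]$ be rational.

*SCHUR.* Let $C=cn$ if at most $k$ labels are used, and $C=0$ otherwise. Then $C(\mathbf y^*)=cn$. In the NO case, $F/n\le\max(1,\,1-1/e+c+\delta)$. Take $c$ close to $1/e$.

*NORM.* Scaling a norm towards zero shows that $a>1$ is impossible, so assume $b\ge1-1/e$. Let $C$ be the sum of the $k$ largest counts. Then $C(\mathbf y^*)=n$. A vertex contributes $2$ only if it scores $1$ in one of these $k$ classes, and it contributes at most $1$ otherwise. In the NO case, therefore, $F/n\le2-1/e+\delta$.

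*CSUM.* Let $f(t)=(t-cn/k)^+$, so that $C(\mathbf y^*)=(1-c)n$. If $j$ counts exceed $cn/k$, then $j\le3k$. In the NO case, the same accounting gives

$$F/n\le2-e^{-j/k}-cj/k+\delta\le2-c+c\ln c+\delta.$$

Take $c$ close to $e^{-b}$.

In each case, the choice of $c$ and $\delta$ brings the NO bound arbitrarily close to $A(b)+bC(\mathbf y^*)/n$. In the YES case, the algorithm would achieve $F/n\ge a+bC(\mathbf y^*)/n$. It would thus distinguish the cases. ■

### 5.2 The Size of Near-exact Lists

These barriers are purely computational. Let $\Lambda(n,\varepsilon)$ be the least number such that, for every $m$ and $\psi$, some list of at most that size has ratio $1-\varepsilon$ for SCHUR. The best packings in Claim 4.1 already show that $\Lambda\le n^{O(1/\varepsilon)}$. The true exponent is smaller.

**Theorem 6** *There are constants $c_1,c_2,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all $n\ge n_0(\varepsilon)$,*

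$$n^{c_1/\sqrt\varepsilon}\le\Lambda(n,\varepsilon)\le n^{c_2/\sqrt\varepsilon}.$$

**Proof** See Appendix A. ■

## 6. Related Work

### 6.1 Clique Potentials

The closest work is Gupta et al. (2010), which also generalizes α-pass to obtain $\frac89$ for Potts. Tarlow et al. (2010) compute exact messages for binary cardinality potentials. De Keijzer and Schäfer (2012) obtain a factor of two for welfare in congestion games with positive externalities. We know of no earlier ratio above $\frac12$ for any of our three families as a whole.

### 6.2 Portfolios

Lists that serve many objectives are called portfolios by Gupta, Moondra and Singh (2023). For minimizing symmetric norms in dimension $d$, they obtain size $d^{O(1/\varepsilon)}$, extending Chakrabarty and Swamy (2019). Section 4.1 uses the same counting of rounded monotone sequences, together with a shift in the style of linear grouping (Fernandez de la Vega and Lueker, 1981). A SCHUR potential can be discontinuous, so we need exact majorization and charge all rounding error to the vertex scores.

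### 6.3 Assignment and Facility Location

For a fixed shape, packing is a separable assignment problem, for which the factor $1-1/e$ is due to Fleischer et al. (2011). The greedy estimate (5) is known for coverage minus cost (Feige et al., 2013; Jin et al., 2021). Theorem 4 adds the reduction by tangents and the choice of anchor. Our CSUM hardness proof balances coverage against opening cost in the manner of Guha and Khuller (1999).

## 7. Conclusions and Future Work

One list, computed without seeing the potential, matches the best polynomial-time guarantees for Schur-convex potentials, convex sums and symmetric norms. Our algorithms are much slower than α-pass, and we have not evaluated them empirically. It remains open whether the same ratios are attainable in near-linear time.

## Appendix A. Proof of Theorem 6

### A.1 Upper Bound

Take $q=\lceil2/\varepsilon\rceil$, and use the notation of Section 4.1.

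**Claim A.1** *Every labeling $\mathbf y$ of shape $h$ can be changed into a labeling $\mathbf y'$ with $\psi(\mathbf y')\ge(1-2/q)\psi(\mathbf y)$ and*

$$T_{h(\mathbf y')}(j)\le\varphi\big(T_h(j+\lfloor j/q\rfloor)\big)\quad\text{for all }j\ge1.$$

**Proof** Thin the classes, ordered by decreasing size. If the $j$th survivor had position $J$, then $j\le\varphi(J)$, so $J\ge j+\lfloor j/q\rfloor$. The later survivors therefore contain at most $T_h(j+\lfloor j/q\rfloor)$ vertices.

List the surviving vertices from the last class to the first, and thin this sequence too. Give all deleted vertices the label of the first surviving class, or one arbitrary label if there is none. The classes after the $j$th now contain at most the stated number of vertices. Each thinning retains a fraction $1-1/q$ of the vertex score. ■

**Claim A.2** *For $n\ge n_0(q)$, the shapes can be divided into $n^{O(\sqrt q)}$ groups such that any $h,h'$ in one group satisfy $\varphi(T_h(j+\lfloor j/q\rfloor))\le T_{h'}(j)$ for all $j\ge1$.*

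**Proof** We use the theorem of Bronshtein (1976) that the non-empty closed convex subsets of the unit square can be divided into $2^{O(\eta^{-1/2})}$ types of Hausdorff diameter at most $\eta$. Set $\eta=1/(2q)$.

Extend $T_h$ to real $x\ge0$ by linear interpolation. It is convex and non-increasing, so $K_h=\{(x,t):t\ge T_h(x)+1\}$ is convex and upward closed in both coordinates. Consider the boxes

$$[2^\mu,2^{\mu+1}]\times[2^\nu,2^{\nu+1}],\qquad 0\le\mu,\nu\le\lfloor\log_2n\rfloor.$$

Call a box *cut* if $K_h$ contains its upper right corner but not its lower left corner. Every other box lies inside $K_h$ or misses it. Each diagonal $\mu-\nu=\text{const}$ has at most one cut box, so $O(\log n)$ boxes are cut.

Group the shapes by the following data.

- The set of box corners in $K_h$. This is a staircase, with $2^{O(\log n)}$ possibilities.
- The type of $K_h$ within each cut box, rescaled to the unit square. This has $2^{O(\sqrt q\log n)}$ possibilities.
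- The numbers $\underline{T_h(j)}$ for $1\le j<q$. These have at most $|D|^q\le n$ possibilities for large $n$.

Let $h,h'$ lie in one group. For $j<q$, the claim follows from (1), and for $j\ge n$ it is trivial. For $q\le j<n$, the point $(j,T_{h'}(j)+1)$ lies in $K_{h'}$ and in some box. Hence $K_h$ contains a point $(x,t)$ with

$$x\le(1+\eta)j\le j+\lfloor j/q\rfloor,\qquad t\le(1+\eta)(T_{h'}(j)+1).$$

Put $T=T_h(j+\lfloor j/q\rfloor)$, and assume $T\ge1$, since otherwise there is nothing to prove. Then $T+1\le t$, which gives

$$T-T_{h'}(j)\le\frac{T+1}{2q+1}\le\frac Tq.$$

The left side is an integer, so $\varphi(T)\le T_{h'}(j)$. ■

For each group that contains the shape of a labeling, choose such a labeling $\mathbf y$ of maximum vertex score, and list $\mathbf y'$. If $\mathbf y^*$ has its shape in that group, then $h(\mathbf y')\succeq h(\mathbf y^*)$ and $\psi(\mathbf y')\ge(1-\varepsilon)\psi(\mathbf y^*)$. This proves the upper bound.

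### A.2 Lower Bound

We construct many labelings of full vertex score. We then show that majorizing two very different ones forces a loss of vertex score.

**Construction.** Let $R=\lfloor(4128\varepsilon)^{-1/2}\rfloor$, which is at least $4$ for small $\varepsilon_0$. Let $L$ be the largest integer with $172R^24^L\le n$. For each *scale* $\ell=1,\dots,L$ and each $p=0,\dots,R-1$, there is a *gadget* with parameters

$$d=4^\ell,\qquad s=(20R+3p)d.$$

The intervals $[s,s+3d]$ of different gadgets have disjoint interiors.

The gadget consists of $2^{L-\ell}$ *blocks*. A block is a $4\times4$ array of cells, in which cell $(i,j)$ contains $s/4+dE_{ij}$ vertices, where

$$E=\begin{pmatrix}0&0&0&0\\1&0&0&1\\0&1&0&1\\0&0&1&1\end{pmatrix}.$$

Its rows have sizes $s,s+2d,s+2d,s+2d$, and its columns have sizes $s+d,s+d,s+d,s+3d$. Scale $\ell$ contains $v_\ell=86R^22^{L+\ell}$ vertices.

Each block has eight labels of its own, one per row and one per column. A vertex at scale $\ell$ scores $1/v_\ell$ on its row label and on its column label, and zero elsewhere. Add vertices with all scores zero to reach $n$. The maximum vertex score is $L$.

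A word $\sigma\in(\{\text{row},\text{column}\}^R)^L$ chooses one option for each gadget. Let $\mathbf y^\sigma$ label all blocks accordingly, and put the added vertices in its largest class. Then $\psi(\mathbf y^\sigma)=L$.

**Claim A.3** *Suppose $\sigma,\sigma'$ differ at $\Delta$ scales, and $h(\mathbf y)$ majorizes both $h(\mathbf y^\sigma)$ and $h(\mathbf y^{\sigma'})$. Then $\Delta\le1032R^2(L-\psi(\mathbf y))$.*

**Proof** Fix a gadget with parameters $(s,d)$, at scale $\ell$, where the words differ. We evaluate $M$ at $t=s+d$ and $t=s+2d$.

First consider $\mathbf y^\sigma$ and $\mathbf y^{\sigma'}$. The added vertices do not affect $M(t)$, because the largest class already has at least $t$ vertices. A block of another gadget $(s',d')$ contributes its full size if $t\ge s'+3d'$, and contributes $4t$ if $t\le s'$, under either option. Let $B$ be the total of these contributions over both values of $t$.

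A block of the fixed gadget contributes $(4s+3d,\,4s+6d)$ under rows and $(4s+4d,\,4s+5d)$ under columns. Taking the smaller value at each $t$, majorization gives

$$M_{h(\mathbf y)}(s+d)+M_{h(\mathbf y)}(s+2d)\le B+2^{L-\ell}(8s+8d).\tag{6}$$

Now call a block vertex *lost* if $\mathbf y$ gives it neither its row label nor its column label. For a block with $u$ lost vertices, let $x_1,\dots,x_8$ count its other vertices by label, and put $\mu(t)=\sum_i\min(x_i,t)$. The sum of $\mu(t)$ over all blocks is at most $M_{h(\mathbf y)}(t)$. There are three cases.

*Case 1: another gadget, with $t\ge s'+3d'$.* Here $\mu(t)$ is the block size minus $u$.

*Case 2: another gadget, with $t\le s'$.* Suppose $r_1$ row labels and $r_2$ column labels have $x_i\ge t$. The cells outside these rows and columns contain at least $(4-r_1)(4-r_2)s'/4\ge(4-r_1-r_2)s'$ vertices. Those that are not lost are counted in full. Therefore

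$$\mu(t)\ge(r_1+r_2)t+\big((4-r_1-r_2)s'-u\big)^+\ge4t-ut/s',$$

where we used $z^+\ge(t/s')z$.

*Case 3: the fixed gadget.* A row and a column together contain at most $2s+5d-s/4\le2s$ vertices. So the labels with $x_i>s+d$ are all rows or all columns. In either event,

$$\sum_i\big[(x_i-s-d)^++(x_i-s-2d)^+\big]\le3d.$$

Since $\sum_ix_i=4s+6d-u$, we get $\mu(s+d)+\mu(s+2d)\ge8s+9d-2u$.

Let $\lambda_k$ be the fraction of vertices lost at scale $k$, so that $\sum_k\lambda_k=L-\psi(\mathbf y)$. For a block at scale $k>\ell$, we have $t/s'\le2\cdot4^{\ell-k}$. Comparing the three cases with (6) gives

$$2^{L+\ell}=2^{L-\ell}d\le2\sum_{k\le\ell}\lambda_kv_k+4\sum_{k>\ell}4^{\ell-k}\lambda_kv_k.$$

Substituting for $v_k$ yields $1\le344R^2\sum_k2^{-|k-\ell|}\lambda_k$. Sum this over the $\Delta$ scales where the words differ, and use $\sum_\ell2^{-|k-\ell|}\le3$. ■

Let $C_\sigma$ equal $L$ on shapes that majorize $h(\mathbf y^\sigma)$, and zero elsewhere. It belongs to SCHUR, and the optimum is $2L$. A labeling within a factor $1-\varepsilon$ of this must have $C_\sigma=L$ and $\psi\ge(1-2\varepsilon)L$.

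By Claim A.3, two words served by the same labeling differ at no more than $2064R^2\varepsilon L\le L/2$ scales. One labeling therefore serves at most $2^L2^{RL/2}$ of the $2^{RL}$ words. For large $n$ we have $L\ge\frac13\log_2n$, so the list has size at least

$$2^{(R/2-1)L}\ge2^{RL/4}\ge n^{R/12}.$$

This completes the proof of Theorem 6. ■
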